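\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cost}{\operatorname{cost}}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1. }}{\hfill$\Box$\par\bigskip}
\numberwithin{equation}{section}

\begin{document}

\title{Particle deposition on a graph: anti-concentration of the heights\\ and almost linear mixing for small degree and diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ballistic deposition with independent uniform droppings on an arbitrary connected graph with $n\geq 3$ vertices, maximal degree $\Delta$ and diameter $D$. We prove that the height profile, seen from its maximum, mixes within $n\exp(C\sqrt{\log n\,\log(\Delta D)})$ droppings, where $C$ is universal. For graphs of degree $n^{o(1)}$ the mixing time is $n^{1+o(1)}$ if and only if the diameter is $n^{o(1)}$.

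The main step is an anti-concentration inequality for the heights in continuous time, in which the graph enters only through $n$ and $\Delta$. It also shows that ballistic deposition is rough in every dimension. On $\Z^d$ the height at a large time $t$ fluctuates by at least $t^{c/d}$, and in equilibrium the heights at a large distance $r$ differ by at least $r^{c/d}$, both with probability at least $e^{-Cd}$. The proof inserts particles along an optimal path and lowers their entropy cost scale by scale.
\end{abstract}

\noindent\textit{Key--Words:} Ballistic deposition, Random heaps, Mixing time, Coupling, Anti-concentration, Relative entropy, Roughness exponent.

\section{Introduction}

In ballistic deposition particles fall on the sites of a substrate and stick where they first touch the deposit. The model is a standard example of kinetic roughening \cite{FV,KPZ} and of a product of random max-plus matrices \cite{Mai}. Rigorous work has produced limit laws on lattices \cite{Pen,PY,Sep} and on finite graphs \cite{AAK,Bra,FFK}, stationary states in infinite volume \cite{Cha2}, and upper bounds on fluctuations \cite{Sud}. Less is known about two basic questions for large substrates: how long does the surface remember its initial shape, and how rough does it become?

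Fleurke, Formentin and K\"ulske \cite{FFK} showed that on a finite connected graph the profile seen from the maximum converges to an invariant distribution, uniformly in the initial profile. From this they obtained Gaussian concentration of the maximal height. Their coupling waits for a prescribed string of droppings, so on $n$ vertices it bounds the mixing time by $n^{O(n)}$. The renewal argument of Braun \cite{Bra} is of the same kind. As for roughness, the best published lower bound we know for the variance of the height at time $t$ is Penrose's $c\log t$ on $\Z$ \cite{Pen}; see the account in \cite{Sud}. In physics it is disputed whether such surfaces remain rough in high dimension $d$. Some arguments give an upper critical dimension of at most four \cite{LK}, others a roughness exponent of order $1/d$ \cite{CGMMP}; see \cite{MMCR} for the state of the debate.

Here we treat independent uniform droppings, both for the rule of \cite{FFK} and for the classical sticking rule. We show that $n^{o(1)}$ particles per site erase the initial profile on {\em every} graph whose degree and diameter are $n^{o(1)}$. No symmetry or expansion is needed. This rests on a counterpart to the concentration estimate of \cite{FFK}: the heights cannot stay concentrated for long unless the graph is very large. On $\Z^d$ and on tori the same inequality bounds the growth and roughness exponents from below by $c/d$, which is the order predicted in \cite{CGMMP}.

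The link between memory and fluctuations is as follows. Let two surfaces receive the same particles, and colour each site according to which surface is higher there. A falling particle helps only one colour. If the diameter is small, a colour which falls slightly behind is buried. So both colours can survive for long only if the maximal height grows almost deterministically.

To exclude this we raise the maximum by adding particles along an optimal path, and we measure the price in relative entropy. On a given time scale there are two possibilities. If the added particles can be detected, we choose their position in time at random, which lowers the price. If they cannot, their price is bounded by the information which the droppings on that scale carry about the position of the path, and we can afford to add more. The position is one of $n$ vertices, so all scales together carry information at most $\log n$.

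Several ingredients have precedents. Fluctuation lower bounds by a change of measure appear in \cite{Cha1,PP}, and optimal paths are reinforced on many scales in \cite{BSS}. Randomizing a position in time is the pulse-position coding of information theory \cite{Ver}. Selecting scales from a bounded entropy budget is in the spirit of \cite{Tao}. Colouring by two competing growths goes back to \cite{HP}, and the martingale of Section 4 is a relative of those in \cite{Ald,Sud}. The proofs below use none of these results.

\section{The models and the main results}

\subsection{Independent uniform droppings}

Throughout, $G=(V,E)$ is a connected graph with $n\geq3$ vertices, maximal degree $\Delta$ and diameter $D$. Fix $\sigma\in\{0,1\}$. A particle dropped at $i$ changes the height configuration $h\in\Z^V$ into $T_ih$, where
\begin{equation}
(T_ih)_i=\max\Bigl\{h_i+1,\ \max_{j\sim i}h_j+\sigma\Bigr\},\qquad (T_ih)_j=h_j\quad\text{for }j\neq i .
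\end{equation}
The case $\sigma=1$ is the screening rule of \cite{AAK,Bra,FFK}, and $\sigma=0$ is the classical rule of \cite{Cha2,Sep,Sud}. The maps $T_i$ make sense for heights in $[-\infty,\infty)$. They are monotone, and they commute with constant shifts and with pointwise maxima.

Drop particles at independent uniform sites. The profile $x=h-\max_j h_j$ is then a Markov chain on $S=\{x\in\Z^V:\max_j x_j=0\}$, with transition matrix $M$. If $\pi$ is its invariant distribution, put
\[
t_{\rm mix}=\min\Bigl\{k:\ \sup_{x\in S}\|M^k(x,\cdot)-\pi\|\leq \tfrac14\Bigr\},
\]
where $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The letters $c,C$ denote positive universal constants, which may change from line to line.

\subsection{Continuous time}

We also run the model with independent Poisson clocks of rate one at the sites. The configuration at time $t$ is then $h(t)$, and $m(t)=\max_jh_j(t)$. Note that $t_{\rm mix}$ counts droppings, while one unit of time contains $n$ droppings on average.

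A {\em chain} is a sequence of particles, in order of arrival, in which consecutive particles fall at equal or adjacent sites. The expected number of chains of $k$ particles in an interval of length $t$ is at most $n((\Delta+1)t)^k/k!$. Hence
\begin{equation}\label{chain}
\E(\text{length of the longest chain in an interval of length }t)\leq C(\Delta t+\log n).
\end{equation}

\subsection{Main results}

\begin{theorem}\label{mix}
For independent uniform droppings on $G$ and $\sigma\in\{0,1\}$ the following holds.
\begin{enumerate}
\item The profile has a unique invariant distribution $\pi$, and
\begin{equation}\label{mixbound}
\frac{nD}{2e\Delta}\ \leq\ t_{\rm mix}\ \leq\ n\exp\Bigl(C\sqrt{\log n\,\log(\Delta D)}\Bigr).
\end{equation}
\item Any two profiles which receive the same particles coincide, with probability at least $3/4$, after the number of droppings on the right of \eqref{mixbound}.
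\item Along any sequence of graphs with $n\to\infty$ and $\Delta=n^{o(1)}$ we have $t_{\rm mix}=n^{1+o(1)}$ if and only if $D=n^{o(1)}$.
\end{enumerate}
\end{theorem}

For $\sigma=1$ the existence and uniqueness of $\pi$ are due to \cite{FFK}. For bounded-degree expanders, complete binary trees and hypercubes the upper bound is $n\exp(O(\sqrt{\log n\log\log n}))$.

The key estimate is the following anti-concentration inequality.

\begin{theorem}\label{anti}
Run the model on $G$ in continuous time, with $\sigma\in\{0,1\}$, from any $h(0)\in\Z^V$. Let $\emptyset\neq W\subset V$ and $F=\max_{j\in W}h_j(t)$. Suppose that $B\geq1$, $y\geq2$ and
\begin{equation}\label{time}
t\ \geq\ (\Delta\log n)^{C}\;y^{CB}\;n^{1/B}.
\end{equation}
Then for every $a\in\R$,
\begin{equation}
\P(F\leq a)\geq c\qquad\text{or}\qquad \P(F\geq a+y)\geq e^{-CB}.
\end{equation}
\end{theorem}

Continuous time matters here. On the complete graph with $\sigma=1$, the maximal height after a given number of droppings is not random.

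We prove Theorem \ref{anti} in Section 3 and Theorem \ref{mix} in Section 4. Roughness on lattices is Theorem \ref{rough} in Section 5.

\section{Anti-concentration of the heights - the proof}

\subsection{The geodesic and its free slots}

We first discretize time. Cut $[0,t]$ into $N$ slots and put $p=t/N$. Let $\omega=(\omega_1,\dots,\omega_N)$ be i.i.d., where $\omega_s=i$ with probability $p$ for each $i\in V$, and the slot $s$ is empty with probability $1-np$. As $N\to\infty$ the sequence of dropped particles converges in total variation to that of the Poisson model, and hence so does $F$. It therefore suffices to prove Theorem \ref{anti} for all large $N$. We assume $np\leq1/2$ and $4(\Delta+1)^2p<1$. The bound \eqref{chain} remains valid, with $\ell$ slots counting as time $p\ell$.

A {\em path} is a sequence $\xi=(\xi_0,\dots,\xi_N)$ of sites such that in each slot $s$ either $\xi_s=\xi_{s-1}$, or $\xi_s=\omega_s\sim\xi_{s-1}$. In the second case the path {\em jumps}. Its weight is
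\[
h_{\xi_0}(0)+\#\{s:\omega_s=\xi_s=\xi_{s-1}\}+\sigma\,\#\{s:\xi_s\neq\xi_{s-1}\}.
\]
By induction on $N$, the variable $F=F(\omega)$ is the largest weight of a path ending in $W$. Order $V$, and call the lexicographically first maximizer the {\em geodesic}. From now on $\xi=\xi(\omega)$ denotes the geodesic. Its initial piece $\xi_{\leq r}$ is the first among the heaviest paths on $[0,r]$ which end at $\xi_r$. Thus
\begin{equation}\label{prefix}
\xi_{\leq r}\ \text{ is a function of }\ (\omega_{\leq r},\xi_r).
\end{equation}

A new particle may connect paths which were not connected before, and so change the geodesic completely. We avoid this by only repeating particles which are already there. Call a slot $s$ {\em free} if it is empty, and if the last earlier particle within distance one of $\xi_s$ exists and fell at $\xi_s$ itself. For a set $A$ of free slots let $\omega^A$ be obtained from $\omega$ by dropping a particle at $\xi_s$ in every slot $s\in A$.

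\begin{lem}\label{same}
We have $\xi(\omega^A)=\xi(\omega)$ and $F(\omega^A)=F(\omega)+|A|$.
\end{lem}

\begin{proof}
The geodesic $\xi$ is a path for $\omega^A$, and its weight has grown by $|A|$. Let $\xi'$ be any maximizer for $\omega^A$. Suppose that it jumps in a slot $s\in A$, from $j$ to $i=\xi_s$. Let $r<s$ be the slot of the last particle of $\omega$ within distance one of $i$, so that $\omega_r=i$. The geodesic cannot have arrived at $i$ during $(r,s]$, so all new particles in $(r,s]$ fall at $i$. Hence $\omega^A$ has no particle at $j$ during $[r,s]$. It follows that $\xi'$ sits at $j$ from $r-1$ to $s-1$ and collects nothing in the slots $r,\dots,s-1$. Jumping to $i$ already in slot $r$ would make it strictly heavier, a contradiction.

So $\xi'$ is a path for $\omega$ as well, and its two weights differ by at most $|A|$. Therefore $F(\omega^A)=F(\omega)+|A|$, and the maximizers for $\omega^A$ form a subset of those for $\omega$ which contains $\xi$.
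\end{proof}

\subsection{Insertions and their cost}

We write $H$ for Shannon entropy and $\KL$ for relative entropy. For $r\leq s$ put
\[
Y_{r,s}=(\xi_{\leq r},\omega_{\leq s}),\qquad Y^A_{r,s}=(\xi_{\leq r},\omega^A_{\leq s}),
\]
and write $Y_s$, $Y_s^A$ when $r=s$.

An {\em insertion} in the window $(u,v]$ is a random set $A$ of free slots in this window, whose conditional law given $\omega$ depends only on $Y_v$. Filling a slot multiplies the probability of $\omega$ by $e^{-\kappa}$, where $\kappa=\log\frac{1-np}{p}$. We define
\begin{equation}
\cost(A)=\kappa\,\E|A|-H(A\mid\omega)+H(A\mid Y^A_v).
\end{equation}

There is a second expression for the cost. Suppose that $A\subset(u,r]$ with $r\leq v$, and that the conditional law of $A$ depends only on $Y=Y_{r,v}$. The pairs $(Y,A)$ and $(Y^A,A)$ determine each other, so $H(Y)+H(A\mid\omega)=H(Y^A)+H(A\mid Y^A)$. Since $Y^A$ is a function of $Y_v^A$, we get
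\begin{equation}\label{cost2}
\cost(A)\leq\kappa\,\E|A|+H(Y)-H(Y^A),\qquad\text{with equality if }r=v.
\end{equation}

\begin{lem}\label{rules}
\begin{enumerate}
\item The cost of an insertion does not increase when its window is enlarged.
\item $\cost(A)\geq\KL(\text{law of }\omega^A\,\|\,\text{law of }\omega)\geq0$.
\item Let $A_1$ and $A_2$ be insertions in $(u,v]$ and $(v,w]$, independent given $\omega$. Then $A_1\cup A_2$ is an insertion in $(u,w]$ of cost at most $\cost(A_1)+\cost(A_2)$.
\end{enumerate}
\end{lem}

\begin{proof}
The first claim holds because $H(A\mid Y_v^A)$ does not increase with $v$.

For the second, enlarge the window to $(0,N]$. We have $H(Y_N)=H(\omega)$, and Lemma \ref{same} gives $H(Y_N^A)=H(\omega^A)$. By \eqref{cost2} the cost is now $\kappa\E|A|+H(\omega)-H(\omega^A)$, which is the relative entropy in question.

For the third, let $A=A_1\cup A_2$. The terms $\E|A|$ and $H(A\mid\omega)$ are additive. Moreover $Y_w^A$ determines $Y_v^{A_1}$, and $(A_1,Y_w^A)$ determines $Y_w^{A_2}$. Hence
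\[
H(A\mid Y_w^A)=H(A_1\mid Y_w^A)+H(A_2\mid A_1,Y_w^A)\leq H(A_1\mid Y_v^{A_1})+H(A_2\mid Y_w^{A_2}).
\]
\end{proof}

The next lemma inserts a single particle. It starts the induction over scales.

\begin{lem}\label{start}
There is an integer $\ell_0\leq Cp^{-1}\log n$ such that every window of $\ell_0$ slots has an insertion $A$ with $\P(A\neq\emptyset)\geq1/2$ and $\cost(A)\leq c_0:=C\log(\Delta\log n)$.
\end{lem}

\begin{proof}
We first show that free slots are plentiful. Put $\alpha=4(\Delta+1)^2$ and $\beta=1/(2\Delta+2)$. Consider all paths on $[u,s]$, from any starting site. Call such a path {\em exposed} at time $s$ if the last particle during $(u,s]$ within distance one of its current site exists and fell at that site. Let $f$ be the number of empty slots in $(u,s]$ at which it was exposed, and put
\[
Z_s=\sum_{\text{paths on }[u,s]}(1-\alpha p)^{f}\,\beta^{1\{\text{exposed at }s\}},\qquad Z_u=n .
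\]
A particle at the current site makes a path exposed. A particle at a neighbouring site gives two continuations: one stays and is not exposed, the other jumps and is exposed. So in one slot the expected contribution of a path is multiplied by at most
\[
\begin{array}{ll}
1+p(\beta-1)+\Delta p\beta&\text{if it is not exposed,}\\[2pt]
1-\alpha p/2+\Delta p/\beta&\text{if it is exposed.}
\end{array}
\]
Both numbers are at most $1-p/2$, and so $\E Z_{u+\ell}\leq ne^{-p\ell/2}$.

A path with $f\leq1/(2\alpha p)$ contributes at least $\beta/2$. Take $\ell_0=\lceil2p^{-1}\log(4n/\beta)\rceil$. By Markov's inequality there is no such path with probability at least $1/2$, and then the window contains more than $1/(2\alpha p)$ free slots.

Whenever it contains that many, let $A$ consist of one of them, chosen uniformly. Otherwise let $A=\emptyset$. Since $\kappa\leq\log(1/p)$, we have $\kappa\E|A|-H(A\mid\omega)\leq\log(2\alpha)$. Let $k$ be the number of slots in the window with $\omega_s=\xi_s$. Their particles form a chain, so $\E k\leq C\Delta\log n$ by \eqref{chain}. Given $Y^A_{u+\ell_0}$, the set $A$ is empty or consists of a slot with $\omega^A_s=\xi_s$. This leaves at most $k+2$ possibilities, and Jensen's inequality gives $H(A\mid Y^A_{u+\ell_0})\leq\log(2+\E k)$.
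\end{proof}

\subsection{Hidden insertions are cheap on most scales}

Write $\P(\xi_{\leq r}\mid\omega_{\leq s})$ for the conditional probability of the realized value of $\xi_{\leq r}$. For $\ell\leq u\leq N-2\ell$ define
\begin{equation}
q_{u,\ell}=\frac{\P(\xi_{\leq u+\ell}\mid\omega_{\leq u+2\ell})}{\P(\xi_{\leq u-\ell}\mid\omega_{\leq u})},\qquad b(u,\ell)=\E\,|\log q_{u,\ell}| .
\end{equation}
Note that $q_{u,\ell}$ is a function of $Y_{u+\ell,u+2\ell}$. We work on the scales $\ell_k=5^k\ell_0$. The following lemma says that they share an information budget of order $\log n$.

\begin{lem}\label{budget}
Let $L=\ell_J$ and assume $4L\leq N$. Then
\[
\frac1L\sum_{k=0}^{J-1}\ \sum_{L\leq u<3L}b(u,\ell_k)\leq4J+7\log n .
\]
\end{lem}

\begin{proof}
Put $I(r,\ell)=H(\xi_{\leq r}\mid\omega_{\leq r+\ell})$. This does not increase with $\ell$, and it lies in $[0,\log n]$ by \eqref{prefix}. We have
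\[
\log q_{u,\ell}\leq X:=\log\frac{\P(\xi_{\leq u-\ell}\mid\omega_{\leq u+2\ell})}{\P(\xi_{\leq u-\ell}\mid\omega_{\leq u})}.
\]
Since $\E e^{-X}\leq1$, the negative part of $X$ has mean at most one. Thus $b(u,\ell)\leq2(\E X+1)-\E\log q_{u,\ell}$, that is,
\[
b(u,\ell)\leq2+2\bigl[I(u-\ell,\ell)-I(u-\ell,3\ell)\bigr]+\bigl[I(u+\ell,\ell)-I(u-\ell,\ell)\bigr].
\]
For $\ell=\ell_k$ the first bracket is at most $I(r,\ell_k)-I(r,\ell_{k+1})$, where $r=u-\ell_k\in[0,3L)$. For each fixed $r$ these nonnegative terms add up over $k$ to at most $\log n$. The second bracket telescopes in $u$, with sum at most $2\ell_k\log n$. The total is at most $4LJ+6L\log n+\frac12L\log n$.
\end{proof}

Fix $\delta=1/48$. We call an insertion $A$ in $(u,u+\ell]$ {\em hidden} if the laws of $Y^A_{u+\ell,u+2\ell}$ and $Y_{u+\ell,u+2\ell}$ are at total variation distance at most $\delta$. A hidden insertion can be made cheap, however many particles it contains.

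\begin{lem}\label{cheap}
Let $A$ be a hidden insertion in $(u,u+\ell]$, and suppose that $b(u,\ell)\leq B$ with $B\geq1$. Then there is an insertion $\tilde A$ in $(u,u+2\ell]$, which is a function of $(A,\omega)$, such that
\[
\P(\tilde A\neq A)\leq5\delta,\qquad\cost(\tilde A)\leq3B/\delta .
\]
\end{lem}

\begin{proof}
Let $Y=Y_{u+\ell,u+2\ell}$ and $q=q_{u,\ell}$, and let $\mu$, $\mu'$ be the laws of $Y$, $Y^A$. Put
\[
\Gamma=\{z:\ \mu(z)>0,\ |\log q(z)|\leq B/\delta\},\qquad\Gamma'=\{z:\ \mu'(z)\leq2\mu(z)\}.
\]
Let $\tilde A=A$ if $Y\in\Gamma$ and $Y^A\in\Gamma\cap\Gamma'$, and let $\tilde A=\emptyset$ otherwise. Markov's inequality gives $\mu(\Gamma^c)\leq\delta$, and hence $\mu'(\Gamma^c)\leq2\delta$. Outside $\Gamma'$ we have $\mu'\leq2(\mu'-\mu)$, so this set has $\mu'$-measure at most $2\delta$. This proves the first bound.

For the second we use the factorization
\[
\mu(Y)=\P(\omega_{\leq u+2\ell})\cdot q(Y)\cdot\P(\xi_{\leq u-\ell}\mid\omega_{\leq u}).
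\]
Inserting $\tilde A$ multiplies the first factor by $e^{-\kappa|\tilde A|}$ and leaves the last one unchanged. Therefore
\[
\kappa|\tilde A|+\log\mu(Y^{\tilde A})-\log\mu(Y)=\log q(Y^{\tilde A})-\log q(Y)\leq2B/\delta .
\]
The law $\tilde\mu$ of $Y^{\tilde A}$ satisfies $\tilde\mu\leq\mu+\mu'1_{\Gamma'}\leq3\mu$. The conditional law of $\tilde A$ given $\omega$ depends only on $Y$, so \eqref{cost2} gives
\[
\cost(\tilde A)\leq\E\bigl[\kappa|\tilde A|+\log\tilde\mu(Y^{\tilde A})-\log\mu(Y)\bigr]\leq\log3+2B/\delta\leq3B/\delta .
\]
\end{proof}

\subsection{Passing through the scales}

\begin{lem}\label{main}
Let $B\geq16$ and $y\geq2$. Suppose that $4\ell_J\leq N$ for an integer
\[
J\geq\frac{28\log n}{B}+C(c_0+B\log y).
\]
Then there is an insertion $A$ with $\cost(A)\leq3B/\delta$ and $\P(|A|\geq y)\geq\delta$.
\end{lem}

\begin{proof}
Assume that there is none. Call an insertion {\em admissible} if $\P(A\neq\emptyset)\geq1/2$. Put $\eta=\delta/(60B)$ and
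\[
\psi(A)=\log\bigl(1+\min\{|A|,2y\}\bigr),\qquad\Phi(A)=\E\psi(A)-\eta\cost(A).
\]
Let $\Phi_k(u)$ be the supremum of $\Phi$ over the admissible insertions in $(u,u+\ell_k]$. By Lemmas \ref{rules} and \ref{start},
\begin{equation}\label{range}
-\eta c_0\leq\Phi_k(u)\leq\log(1+2y).
\end{equation}

Write $\ell=\ell_k$. The window $(u,u+5\ell]$ contains three windows of length $\ell$ which start at $u_1=u$, $u_2=u+2\ell$ and $u_3=u+4\ell$. Call $(u,k)$ {\em good} if $b(u_1,\ell)\leq B$ and $b(u_2,\ell)\leq B$. We claim that
\begin{equation}\label{step}
\Phi_{k+1}(u)\geq\frac13\sum_{i=1}^3\Phi_k(u_i)+\frac{\eta\delta^2}{3}\,1\{(u,k)\text{ is good}\}.
\end{equation}
Without the last term this follows by enlarging windows. So let $(u,k)$ be good, and take any admissible insertions $A_1,A_2,A_3$ in the three windows, independent given $\omega$.

\medskip
{\em Case 1: $A_j$ is not hidden for some $j\in\{1,2\}$.} Let $A$ be one of $A_1,A_2,A_3$, chosen uniformly and independently of everything else. It is admissible, and $\E\psi(A)$ is the average of the $\E\psi(A_i)$. Let $\mu_i$ be the law of $Y^{A_i}_{u+5\ell}$, and let $\bar\mu$ be the average of these laws. By the equality in \eqref{cost2} and Lemma \ref{rules},
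\[
\frac13\sum_i\cost(A_i)-\cost(A)\geq H(\bar\mu)-\frac13\sum_iH(\mu_i)=\frac13\sum_i\KL(\mu_i\|\bar\mu).
\]
The insertion $A_3$ does not affect $Y_{u_j+\ell,u_j+2\ell}$, so $\|\mu_j-\mu_3\|>\delta$. By Pinsker's inequality the right side is at least
\[
\tfrac23\bigl(\|\mu_j-\bar\mu\|^2+\|\mu_3-\bar\mu\|^2\bigr)\geq\delta^2/3 .
\]
Thus $\Phi(A)\geq\frac13\sum_i\Phi(A_i)+\eta\delta^2/3$.

\medskip
{\em Case 2: $A_1$ and $A_2$ are hidden.} Take $\tilde A_1,\tilde A_2$ from Lemma \ref{cheap}, and form the admissible insertions
\[
A'=A_1\cup\tilde A_2,\qquad A''=\tilde A_1\cup A_2 .
\]
By our assumption $\P(|\tilde A_i|\geq y)<\delta$ for $i=1,2$. Hence with probability at least $1/2-12\delta=1/4$ we have $A_1\neq\emptyset$, and also $\tilde A_i=A_i$ and $|A_i|<y$ for $i=1,2$. On this event
\[
\psi(A')+\psi(A'')-\psi(A_1)-\psi(A_2)=\log\frac{(1+|A_1|+|A_2|)^2}{(1+|A_1|)(1+|A_2|)}\geq\log2,
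\]
because $|A_1|^2+|A_2|^2\geq1$. The left side is never negative. Lemmas \ref{rules} and \ref{cheap} now give
\[
\Phi(A')+\Phi(A'')-\Phi(A_1)-\Phi(A_2)\geq\frac{\log2}{4}-\frac{6\eta B}{\delta}=\frac{\log2}4-\frac1{10}\geq\eta\delta^2 .
\]
So the best of $A',A'',A_3$ has value at least $\frac13\sum_i\Phi(A_i)+\eta\delta^2/3$. This proves \eqref{step}.

\medskip
We now average \eqref{step} along a random sequence of nested windows. Let $L=\ell_J$ and let $w_J$ be uniform on the integers in $[L,2L)$. For $k=J-1,\dots,0$ let the increments $w_k-w_{k+1}$ be independent and uniform on $\{0,2\ell_k,4\ell_k\}$. Each of the variables $w_{k+1}$ and $w_{k+1}+2\ell_k$ lies in $[L,3L)$, and takes any given value with probability at most $1/L$. By Lemma \ref{budget}, the expected number of $k<J$ for which $(w_{k+1},k)$ is not good is at most
\[
\frac{2(4J+7\log n)}{B}\leq\frac J2+\frac{14\log n}{B}.
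\]
Summing \eqref{step} over $k$ and using \eqref{range}, we find
\[
\frac{\eta\delta^2}{3}\Bigl(\frac J2-\frac{14\log n}{B}\Bigr)\leq\E\Phi_J(w_J)-\E\Phi_0(w_0)\leq\log(1+2y)+\eta c_0 .
\]
This contradicts the lower bound on $J$ if $C$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{anti}]
Apply Lemma \ref{main} with $50B$ in place of $B$ and with the smallest allowed $J$. The condition $4\ell_J\leq N$ reads $t\geq4p\ell_05^J$. It follows from \eqref{time}, since $28\log5<50$. We obtain an insertion with $\cost(A)\leq CB$ and $\P(|A|\geq y)\geq\delta$.

Suppose that $\P(F\leq a)<\delta/2$. Let $\nu$ be the law of $\omega^A$ and let $\mathcal E=\{F\geq a+y\}$. Lemma \ref{same} gives $\nu(\mathcal E)\geq\delta/2$. Restricting the relative entropy to the partition $\{\mathcal E,\mathcal E^c\}$ and using Lemma \ref{rules}, we get
\[
\nu(\mathcal E)\log\frac1{\P(\mathcal E)}\leq\KL(\nu\|\P)+\log2\leq CB .
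\]
Hence $\P(\mathcal E)\geq e^{-CB}$.
\end{proof}

\section{Mixing of the height profile - the proof}

We return to continuous time. All processes in this section use the same clocks, and $m^0(t)$ is the maximal height of the process started from $h=0$.

\subsection{A martingale close to the maximal height}

By subadditivity the speed $\gamma=\lim_{t\to\infty}\E m^0(t)/t$ exists. Looking at one site gives $\gamma\geq1$, and \eqref{chain} gives $\gamma\leq C\Delta$.

Let $\tau$ be the first time at which, for all $i\neq j$, there is a walk $i=i_0\sim i_1\sim\dots\sim i_k=j$ such that particles have fallen at $i_1,\dots,i_k$ in this order. We call $\tau$ the {\em flooding time}. For every initial configuration,
\begin{equation}\label{flood}
\min_jh_j(\tau)\geq\max_jh_j(0).
\end{equation}
Using one shortest walk for each pair we get $\P(\tau>t)\leq n^22^De^{-t/2}$, so $\E\tau\leq C(D+\log n)$. Also $n\leq(\Delta+1)^D$, so $\log n\leq\Delta D$. Therefore
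\begin{equation}\label{K}
K:=\gamma(1+\E\tau)\leq C(\Delta D)^2 .
\end{equation}

\begin{lem}\label{phi}
There is a monotone function $\varphi$, defined on all $h\in[-\infty,\infty)^V$ with $\max h>-\infty$, such that
\[
\max h-K\leq\varphi(h)\leq\max h,
\]
and such that the increments $d_i(h)=\varphi(T_ih)-\varphi(h)\geq0$ satisfy $\sum_id_i(h)=\gamma$. Moreover $\E m^0(t)\geq\gamma t$ and $\E m^0(\tau)\leq2K$.
\end{lem}

\begin{proof}
For $h\in\R^V$ put $\varphi_s(h)=\frac1s\int_0^s(\E_hm(t)-\E m^0(t))\,dt$. These functions are monotone, commute with constant shifts and vanish at $0$. In particular they are $1$-Lipschitz in the maximum norm. So they converge pointwise, along a sequence $s\to\infty$, to a function $\varphi$ with the same properties. This gives $\varphi(h)\leq\max h$. By the backward equation,
\[
\sum_i\bigl(\varphi_s(T_ih)-\varphi_s(h)\bigr)=\frac{\E_hm(s)-\max h}{s}\longrightarrow\gamma .
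\]
Thus $\varphi(h(t))-\gamma t$ is a martingale, and $\varphi(h(t))$ is nondecreasing. Optional stopping and monotone convergence give $\E_h\varphi(h(\tau))=\varphi(h)+\gamma\E\tau$. By \eqref{flood} the left side is at least $\max h$, which proves the lower bound on $\varphi$. Starting from $h=0$ we get $\E m^0(t)\geq\gamma t$ and $\E m^0(\tau)\leq\gamma\E\tau+K\leq2K$.

Finally extend $\varphi$ by $\varphi(h)=\lim_{k\to\infty}\varphi(h\vee(-k))$. All stated properties pass to this limit.
\end{proof}

\subsection{Long memory forces concentration}

Let $f(t)$ and $f'(t)$ be two deposition processes whose differences lie in $\Z+\frac12$. Colour the site $i$ red if $f_i>f_i'$, and blue otherwise. By monotonicity a colour which has disappeared never returns.

\begin{lem}\label{colour}
Suppose that, for some initial pair $(f,f')$, both colours are present at time $T+4K$ with probability more than $3/4$. Then for all integers $k\geq0$,
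\begin{equation}\label{rigid}
\P\Bigl(\sup_{t\leq T}\bigl(m^0(t)-\gamma t\bigr)>102Kk\Bigr)\leq(7/8)^k .
\end{equation}
\end{lem}

\begin{proof}
The maximum $g=f\vee f'$ is again a deposition process. Let $g^{\rm r}$ equal $g$ on the red sites and $-\infty$ elsewhere, and define $g^{\rm b}$ in the same way for blue. Suppose that a particle falls at $i$ and that $i$ is red afterwards. Then the new height at $i$ was inherited from a red site. So $g^{\rm r}$ becomes $T_ig^{\rm r}$, while $g^{\rm b}$ does not increase. The same holds with the colours exchanged. In either case the new $g^{\rm r}$ and $g^{\rm b}$ are at most $T_ig^{\rm r}$ and $T_ig^{\rm b}$.

Define the deficits of the two colours by
\[
U^{\rm r}=\varphi(g)-\varphi(g^{\rm r})\geq0,\qquad U^{\rm b}=\varphi(g)-\varphi(g^{\rm b})\geq0,
\]
with the value $+\infty$ for an absent colour. Let $\rho$ be the first time at which one of them exceeds $9K$.

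\medskip
{\em A colour with a large deficit is buried.} Say that $U^{\rm r}>9K$ at time $\rho$. Then $\max g-\max g^{\rm r}>8K$ at this time, by Lemma \ref{phi}. After a further flooding time all heights of $g$ are at least $\max g(\rho)$. Meanwhile $\max g^{\rm r}$ has grown by at most a fresh copy of $m^0(\tau)$. Since
\[
\P(\tau>4K)+\P(m^0(\tau)>8K)\leq\tfrac12,
\]
red is absent at time $\rho+4K$ with conditional probability at least $1/2$. The hypothesis therefore implies $\P(\rho>T)\geq1/4$.

\medskip
{\em Until time $\rho$ the fluctuations are small.} Truncate both deficits at $10K$, and denote them by $\bar U^{\rm r},\bar U^{\rm b}$. Consider a state before time $\rho$, and let $z_i^{\rm r},z_i^{\rm b}$ be their changes if a particle falls at $i$. Since $d_i(g)\leq\gamma\leq K$, the truncation does not affect the lower bound $z_i^{\rm r}\geq d_i(g)-d_i(g^{\rm r})$. Hence $\sum_iz_i^{\rm r}\geq0$. If the particle leaves $i$ blue, we even have $z_i^{\rm r}\geq d_i(g)$. The same holds with the colours exchanged. So the drift of $(\bar U^{\rm r})^2+(\bar U^{\rm b})^2$ is
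\begin{equation}\label{drift}
\sum_i\Bigl(2U^{\rm r}z_i^{\rm r}+2U^{\rm b}z_i^{\rm b}+(z_i^{\rm r})^2+(z_i^{\rm b})^2\Bigr)\geq\sum_id_i(g)^2 .
\end{equation}
The right side is the rate of the predictable quadratic variation of the martingale $\mathcal M_t=\varphi(g(t))-\varphi(g(0))-\gamma t$. Thus $\E\mathcal M_{\rho\wedge T}^2\leq200K^2$, and Doob's inequality gives
\[
\P\Bigl(\sup_{t\leq\rho\wedge T}\mathcal M_t>60K\Bigr)\leq\frac1{18}.
\]

\medskip
{\em Passing to the flat initial configuration.} For all $t$ we have
\[
m^0(t)\leq m^0(\tau)+\max g(t)-\max g(0)\leq m^0(\tau)+K+\mathcal M_t+\gamma t .
\]
The first inequality is obvious for $t\leq\tau$, and follows from \eqref{flood} and monotonicity for $t\geq\tau$. Moreover $\P(m^0(\tau)>40K)\leq1/20$. So the supremum in \eqref{rigid} is at most $101K$ with probability at least $\frac14-\frac1{18}-\frac1{20}>\frac18$.

When $m^0(t)-\gamma t$ first exceeds $102Kk$, it does so by at most $1\leq K$. From then on the process is dominated by the one restarted from a flat configuration at the current maximal height. The strong Markov property gives \eqref{rigid} by induction on $k$.
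\end{proof}

\noindent{\bf Remark.} The obvious lower bound in \eqref{drift} is $\gamma^2/n$. It bounds $\E\rho$ by a multiple of $n(1+\E\tau)^2$, which is more than $n^2$ droppings on every graph. The role of Theorem \ref{anti} is to remove this volume factor.

\subsection{The coupling time}

\begin{proof}[Proof of Theorem \ref{mix}]
Suppose that \eqref{rigid} holds for some $T$. Then $\E(m^0(T)-\gamma T)^+\leq816K$. Since $\E m^0(T)\geq\gamma T$, the negative part obeys the same bound. So there are universal constants $C_1,C_2$ such that, for every $B\geq1$, both alternatives of Theorem \ref{anti} fail for
\[
F=m^0(T),\qquad a=\gamma T-C_1K,\qquad y=C_2BK .
\]
Hence $T$ violates \eqref{time}. Choose $B=\sqrt{2\log n/\log(\Delta D)}$. Then $1\leq B\leq C\Delta D$, and $\log y\leq C\log(\Delta D)$ by \eqref{K}. We conclude that \eqref{rigid} is false for
\[
T=\exp\Bigl(C\sqrt{\log n\,\log(\Delta D)}\Bigr)
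\]
when $C$ is large. Fix this $T$. By Lemma \ref{colour} and the Markov property, from any initial pair both colours are present at time $k(T+4K)$ with probability at most $(3/4)^k$.

Now start $h(t)$ and $h'(t)$ from two profiles in $S$. At time $\tau$ all their heights lie in $[0,m^0(\tau)]$. So there are at most $2m^0(\tau)$ values $\lambda\in\Z+\frac12$ for which the pair $(h,h'+\lambda)$ shows both colours at time $\tau$. The two profiles coincide as soon as no such value is left. Therefore
\[
\P\bigl(\text{the profiles differ at time }\tau+k(T+4K)\bigr)\leq4K(3/4)^k .
\]
Take the least $k$ for which this is at most $1/16$, and put $T'=16K+k(T+4K)$. We have $\P(\tau>16K)\leq1/16$, and more than $8nT'$ particles fall by time $T'$ with probability at most $1/8$. So after $s=\lceil8nT'\rceil$ droppings the profiles coincide with probability at least $3/4$. This is the second assertion.

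It follows that $M^s$ contracts the total variation distance by a factor $1/4$. This gives the existence and uniqueness of $\pi$, and $t_{\rm mix}\leq s$.

For the lower bound take sites $i,j$ at distance $D$. Start from the profile which is $0$ at $i$ and $-z$ elsewhere. After $k$ droppings we have $x_j\leq k-z$, unless particles have fallen in order along a walk of $D$ steps from $i$. For $k\leq nD/(2e\Delta)$ the latter event has probability at most
\[
\Delta^D\binom kDn^{-D}\leq\Bigl(\frac{e\Delta k}{nD}\Bigr)^D\leq\frac12 .
\]
Since $\pi(x_j\leq k-z)\to0$ as $z\to\infty$, we get $t_{\rm mix}>k$. This completes the proof of \eqref{mixbound}, which implies the third assertion.
\end{proof}

\section{Extension to lattices - roughness in every dimension}

The height at a site depends, with high probability, only on a ball whose radius is linear in time. On a lattice this ball has polynomial volume. So Theorem \ref{anti} applies with a value of $B$ which depends only on the dimension.

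\begin{theorem}\label{rough}
Let $\sigma\in\{0,1\}$. For every $d\geq1$ there is a number $r_0(d)$ such that the following holds, with $c,C$ independent of $d$.
\begin{enumerate}
\item Run the model on $\Z^d$ in continuous time from any integer height configuration. For all $t\geq r_0(d)$ and $a\in\R$,
\[
\P\bigl(|h_0(t)-a|\geq t^{c/d}\bigr)\geq e^{-Cd}.
\]
In particular, for the flat initial configuration, $\operatorname{Var}h_0(t)\geq e^{-Cd}\,t^{2c/d}$.
\item Let $\pi$ be the invariant distribution on a torus $(\Z/L\Z)^d$. For all sites $i,j$ at distance $r\geq r_0(d)$,
\[
\pi\bigl(|x_i-x_j|\geq r^{c/d}\bigr)\geq e^{-Cd}.
\]
The same bound holds on $\Z^d$ for every law of the height differences which is invariant under the dynamics.
\end{enumerate}
\end{theorem}

For $\sigma=0$, invariant laws on $\Z^d$ exist by \cite{Cha2}.

\medskip
\begin{proof}
Put $R=\lceil11dt\rceil$. Let $\hat h_i(t)$ be the height at $i$ for the model on the ball of radius $R$ around $i$, with the same clocks and initial heights. It equals $h_i(t)$ unless particles fall in order along a walk of $R$ sites which ends at $i$. This has probability at most $(2dt)^R/R!\leq2^{-R}$. The same bound for larger radii shows that the model on $\Z^d$ is well defined for all initial heights.

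The ball has $n\leq(2R+1)^d$ vertices. Let $C_3$ be the constant in \eqref{time}, and take $B=4d$ and $y=t^{1/(12C_3d)}$. If $t$ is large in terms of $d$, then $y\geq2$ and each of the three factors in \eqref{time} is at most $t^{1/3}$. Theorem \ref{anti}, with $W=\{i\}$ and with $a-y/2$ in place of $a$, gives
\begin{equation}\label{local}
\P\bigl(|\hat h_i(t)-a|\geq y/2\bigr)\geq e^{-Cd}
\end{equation}
for all $a$ and all initial heights. Subtracting $2^{-R}$ proves the first assertion.

For the second, start the continuous-time process from the invariant law and take $t=r/(40d)$. The balls of radius $R$ around $i$ and $j$ are disjoint. So $\hat h_i(t)$ and $\hat h_j(t)$ are independent given the initial heights. Applying \eqref{local} conditionally with $a=\hat h_j(t)$, we obtain
\[
\P\bigl(|h_i(t)-h_j(t)|\geq y/2\bigr)\geq e^{-Cd}-2\cdot2^{-R}.
\]
The height differences at time $t$ still have the invariant law, and $y/2\geq r^{c/d}$ for large $r$.
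\end{proof}

\noindent{\bf Remark.} We do not know whether the upper bound in \eqref{mixbound} is optimal. If the factor $y^{CB}$ in \eqref{time} could be replaced by $y^{o(B)}$, the proof above would give a roughness exponent much larger than $1/d$, contrary to the non-rigorous prediction of \cite{CGMMP}. The Markov chain droppings and the layer-dependent rules of \cite{FFK} are not covered by our theorems.

\end{document}
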